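\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{A dimension threshold for convex semi-infinite program\\ bounding methods with random violated points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds for a semi-infinite program can be generated by repeatedly adding a violated constraint to a finite relaxation.
Harwood, Papageorgiou and Trespalacios~\cite{hpt} showed that an arbitrary violated constraint does not ensure convergence.
We study a random one, for feasible convex programs in $n$ variables with lexicographic tie-breaking, and count the iterations until the violated constraints have measure at most $p$.
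If all constraints are kept, the expected count is at most $(2n\log(1/p))^{O(n)}$.
Our main result is that no such bound holds if only a basis is kept, as in exchange methods: some linear programs with $O(\log\log(1/p))$ variables need $p^{-\Omega(1)}$ iterations.
An upper bound of $2^{2^{O(n)}}\log^n(1/p)$ shows that this order of the dimension is the true threshold.
For the Random-Edge simplex rule on bounded nondegenerate programs with $N$ nonnegative variables, it follows that the worst-case expected number of pivots passes from $N^{o(1)}$ to $N^{\Omega(1)}$ at $\Theta(\log\log N)$ equations.
\end{abstract}

\section{Introduction}

The subject of this paper is the cost of bounding a semi-infinite program (SIP) from below when the lower-level solver returns a typical violated point.
The notation follows~\cite{hpt}.
The problem is
\begin{equation}
\tag{SIP}\label{eq:sip}
f^*=\inf_x\{f(x): x\in X,\ g(x,y)\le 0\ \ \forall y\in Y\},
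\end{equation}
with $X\subset\R^n$, and its lower-level program is
\begin{equation}
\tag{LLP}\label{eq:llp}
g^*(x)=\sup_y\{g(x,y):y\in Y\}.
\end{equation}

The method of Blankenship and Falk~\cite{bf} solves a finite relaxation and adds a maximizer of \eqref{eq:llp} to it.
Lemma~2.2 of~\cite{mitsos} proposes to add any violated point.
In~\cite{hpt} this is refuted, and repaired by asking for a fixed fraction of the largest violation.
Rates for exact or relatively accurate solvers are given in~\cite{mb,oc}.
The counterexample in~\cite{hpt} uses an adversarial solver, which leaves open how well the original proposal works with a random violated point.

We find that the answer depends sharply on whether old points are discarded, as they are in exchange methods~\cite{hk}.
For a finite linear program, the discarding version is the Random-Edge simplex rule applied to the dual.
With $N$ constraints, its worst-case expected number of pivots is $\Theta(\log^2N)$ for $n=2$~\cite{gstvw} and $\Omega(\log^nN)$ for each fixed $n$~\cite{milatz18}.
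The exact order for fixed $n\ge3$ is posed as an open problem in~\cite{milatz17}.
The subexponential lower bound of~\cite{fhz} gives $N^{\Omega(1)}$ pivots once $n$ is a suitable power of $\log N$.

These results are all consistent with a bound of the form $(n\log N)^{O(n)}$.
We prove such a bound when every point is kept, and give a counterexample to it when points are discarded.
In the latter case the cost is polynomial in $N$ already for $n=O(\log\log N)$, and no smaller order of $n$ will do.

\section{Sketch of the lower bounding procedures and result}

We call \eqref{eq:sip} \emph{convex} if $X$ is compact and convex, $Y$ is a compact subset of a Euclidean space, $f$ and $g$ are continuous, and $f$ and all $g(\cdot,y)$ are convex.
Assume that \eqref{eq:sip} is convex and feasible.
Fix a Borel probability measure $\mu$ on $Y$ and put
\[
V(x)=\{y\in Y:g(x,y)>0\},\qquad v(x)=\mu(V(x)).
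\]
Write $x\prec x'$ if $(f(x),x)$ is lexicographically smaller than $(f(x'),x')$.
For finite $S\subset Y$, let $x(S)$ be the $\prec$-least point of $X$ satisfying the constraints in $S$. Thus
\begin{equation}\label{eq:meet}
x\prec x(S)\quad\Longrightarrow\quad S\cap V(x)\ne\emptyset\qquad(x\in X).
\end{equation}
A \emph{basis} of $S$ is a minimal $B\subset S$ with $x(B)=x(S)$.
Since $\{x\in X:x\prec x(S)\}$ is convex, Helly's theorem gives $|B|\le n$.
By convexity, every constraint of a basis is active at $x(S)$.

Start from a set $Y^0$ of at most $n$ points.
Iteration $k$ computes $\bar x^k=x(Y^k)$ and the lower bound $f^{LBD,k}=f(\bar x^k)$.
It stops if $v(\bar x^k)=0$, and otherwise draws $\bar y^k$ from $\mu$ conditioned on $V(\bar x^k)$.
The \emph{retaining procedure} sets $Y^{k+1}=Y^k\cup\{\bar y^k\}$.
The \emph{exchange procedure} takes for $Y^{k+1}$ a basis of this set, chosen by any measurable rule based on the past.
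In both cases $\bar x^k\prec\bar x^{k+1}$.
We say that the points of $Y^k$ are \emph{held}, and define
\[
K(p)=\min\{k:v(\bar x^k)\le p\}.
\]
Logarithms are to base $2$.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that the following hold for $0<p\le1/2$.
\begin{enumerate}
\item[(a)] Let $p\le c$ and $n\ge C\log\log(1/p)$.
There is a feasible \eqref{eq:sip} with $X$ a box in $\R^n$, $Y$ finite, $\mu$ uniform, and $f$ and all $g(\cdot,y)$ affine, and a choice of $Y^0$, for which the exchange procedure has $K(p)\ge p^{-c}$ with probability at least $1/2$.
\item[(b)] For every feasible convex \eqref{eq:sip} and every $\mu$, the exchange procedure has
\[
\E K(p)\le 2^{2^{Cn}}\log^n(1/p).
\]
\item[(c)] For every feasible convex \eqref{eq:sip} and every $\mu$, the retaining procedure has
\[
\E K(p)\le(2n\log(1/p))^{Cn}.
\]
\end{enumerate}
\end{theorem}

Taking $p=2^{-2^{n/C}}$ in (a) shows that a doubly exponential factor is necessary in (b).
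This remains so if the exponent of the logarithm is raised to any polynomial in $n$.

Random-Edge is the simplex rule whose entering variable is uniform among those with strictly negative reduced cost.
Let $\mathrm{RE}(n,N)$ be its worst-case expected number of pivots on standard-form linear programs with at most $n$ equations and at most $N$ variables, whose feasible set is bounded and whose feasible bases are nondegenerate.
The objective may be constant along some edges.

\begin{corollary}\label{cor:re}
There are absolute constants $C,c>0$ such that, as $N\to\infty$, we have $\mathrm{RE}(n,N)\le N^{o(1)}$ for $n\le c\log\log N$, and $\mathrm{RE}(n,N)\ge N^c$ for $n\ge C\log\log N$.
\end{corollary}

\section{The threshold}

\subsection{Counterexample}

The example for Theorem~\ref{thm:main}(a) is a stack of counters.
Each counter advances in unit steps, and can jump ahead only while it holds a ``stray'' constraint.
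Whenever a lower counter moves, the exchange procedure discards the stray.
A stack with lifetime $T$ can protect two further counters well enough to give a lifetime $T^{1+\Omega(1)}$, at the price of $O(1)$ variables.
The idea of letting a fast process undo the partial progress of a slow one comes from the Random-Edge lower bounds of~\cite{ms,fhz}.

\paragraph{One counter.}
A counter of \emph{length} $m$ has a variable $h\ge0$ and a polynomial $P$ of degree at most $2$.
The three coefficients of $P$ are variables bounded below by $-R$, and $\sigma$ denotes the quadratic one.
The constraints are
\[
(\pm,j):\qquad h\ge j\pm P(j),\qquad j=1,\dots,m.
\]
For a set $E$ of these constraints, let $h(E)$ be the least feasible $h$.
If $h(E)=u\in\{0,\dots,m-1\}$, let $b(E)$ be the lexicographically least $b\in\R^4_{\ge0}$ such that
\begin{equation}\label{eq:b}
b\ge\big(P(u),\,-P(u),\,P(u+1),\,-P(u+1)\big)
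\end{equation}
for some $P$ that satisfies $E$ with $h=u$.
Otherwise let $b(E)=0$.
We call $(h(E),b(E))$ the \emph{reading} of $E$, and call the polynomials attaining it \emph{admissible}.
In the first case, minimality of $b$ implies that the reading determines $P(u)$ and $P(u+1)$ for all admissible $P$.
By Helly's theorem, $h(E)$ is determined by at most $4$ constraints and $b(E)$ by at most $7$ more.
There are therefore at most $(2m+1)^{11}$ possible readings.

Call $E$ \emph{sound at stage} $u\in\{0,\dots,m-1\}$ if it consists of
\begin{itemize}
\item both constraints $(\pm,u)$, when $u\ge1$;
\item at most one of the constraints $(\pm,u+1)$;
\item at most one \emph{stray}, meaning a constraint $(-,j)$ with $j\notin\{u,u+1\}$.
\end{itemize}
Put $\beta=1$, $-1$ or $0$ according as $E$ contains $(-,u+1)$, $(+,u+1)$ or neither.
With $h=u$, the polynomials
\begin{equation}\label{eq:P}
P(j)=\beta(j-u)+\sigma(j-u)(j-u-1)
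\end{equation}
satisfy all members of $E$ except possibly the stray.
For $j\notin\{u,u+1\}$ we have $(j-u)(j-u-1)>0$, so for these polynomials
\begin{equation}\label{eq:thr}
(-,j)\iff\sigma\ge\frac{1-\beta}{j-u-1},
\qquad
(+,j)\iff\sigma\le-\frac{1+\beta}{j-u-1}.
\end{equation}
All these thresholds lie in $[-2,2]$.

Choose $R$ large enough to allow all polynomials \eqref{eq:P} with $|\sigma|\le3$.
Choose it also so large that any three or fewer constraints with distinct $j$ can be met with $h=0$, by interpolation.
A sound set then has $h=u$ and $b=(0,0,\max\{\beta,0\},\max\{-\beta,0\})$.
Every set with this reading has only admissible polynomials of the form \eqref{eq:P}.
A subset of a sound set has the same reading only if it omits nothing but the stray.

\paragraph{The linear program.}
Take counters $1,\dots,I$, from lowest to highest, with lengths $m_i$ and weights $\omega_i>0$ to be chosen.
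Each of the five reading variables $s$ of a counter gets a companion variable $\hat s$.
The variables are ordered as follows.
First come the reading variables of counters $I,I-1,\dots,1$, each directly followed by its companion.
Then come a variable $w$, variables $d_1,\dots,d_I$, and the coefficients of $P_1,\dots,P_I$.
This makes $14I+1$ variables.
The objective is the first variable $h_I$, so $\prec$ is the lexicographic order.

If $\pi$ assigns values to some reading variables, the inequality $a(x)\le0$ \emph{guarded by} $\pi$ is
\[
a(x)\le\Lambda\sum_s(\hat s-2\pi_ss+\pi_s^2),
\]
where the sum is over those variables and $\Lambda$ is a large constant.
When all $\hat s=s^2$, the right side is zero if $\pi$ matches the readings and positive otherwise.
There are three kinds of constraints.
\begin{itemize}
\item \emph{Structural constraints}, forming a set $H$.
These are the lower bound $-R$ on each coefficient and $0$ on each other variable;
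the inequalities $\hat s\ge2\gamma s-\gamma^2$ for each value $\gamma$ that $s$ takes in a possible reading;
the inequalities $d_i\ge\pm(\sigma_i-3+6w)$;
and \eqref{eq:b} for counter $i$, guarded by $h_i=u$, for each $u\in\{0,\dots,m_i-1\}$.
\item \emph{Switch constraints.}
For each possible list of readings of all counters, there is the inequality $w\ge1$ guarded by that list.
\item \emph{Counting constraints.}
For each $i$ and each possible list of readings of the counters above $i$, there are the constraints $(\pm,j)$ of counter $i$ guarded by that list.
\end{itemize}

For a set $S$ of nonstructural constraints, the point $x(H\cup S)$ has an explicit description.
Going from the top down, counter $i$ takes the reading of the set $E_i$ of its constraints in $S$ whose guards match.
Each companion is $\hat s=s^2$.
We have $w=1$ if $S$ contains the matching switch constraint, and $w=0$ otherwise.
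Finally, $P_i$ is the least admissible polynomial with $\sigma_i$ as close as possible to $3-6w$, and $d_i$ is that distance.

To verify this, note that only finitely many points are so described and that they do not depend on $\Lambda$.
Fix $\Lambda$ so that at each of them all constraints with nonmatching guards are strictly slack.
The described point is then feasible, and each coordinate is the least possible given the earlier ones.
Let $X$ be a box whose interior contains every vertex of the arrangement of constraints, and let $Y^0$ consist of the lower bounds.
The program is feasible, with $f^*=m_I$.

\paragraph{An idealized run.}
We first let the exchange procedure draw by priority.
It draws a uniformly random violated structural constraint if there is one, and failing that a violated switch constraint.
If there is neither, it is \emph{at rest}.
It then draws a violated counting constraint, with probability proportional to the weight of its counter.
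A \emph{move} is the passage from one rest to the next.
A \emph{tick} of counter $i$ is a move that begins with a constraint of counter $i$ and changes the reading of that counter.
At the first rest, all $E_i$ are empty.

\begin{lemma}\label{lem:move}
Consider a move that begins with a constraint $y$ of counter $i$.
\begin{enumerate}
\item[(i)] The readings of higher counters do not change. If the move is not a tick, no reading changes. If it is a tick, $E_l$ becomes empty for all $l<i$.
\item[(ii)] A sound set $E_l$ with $l\ne i$ stays sound and acquires no stray. After a tick it has no stray.
\item[(iii)] Let $E_i$ be sound at stage $u$. One or both of $(\pm,u+1)$ are violated, as determined by the reading.
If $y=(-,j)$ with $j\notin\{u,u+1\}$, there is no tick and $E_i$ stays sound.
Any other $y$ gives a tick.
\item[(iv)] If $E_i$ is sound at stage $u$ and has no stray, a tick can only begin with one of $(\pm,u+1)$.
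Afterwards $h_i\in\{u,u+1\}$, and either $h_i=m_i$ or $E_i$ is sound with no stray.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an iterate that satisfies $H$, and the next iterate that does so.
Let $S$ and $S'$ be the nonstructural constraints held at these two iterates, and let $y$ be the constraint drawn at the first.
The iterates are $x(H\cup S)$ and $x(H\cup S')$, and
\begin{equation}\label{eq:sandwich}
y\in S'\subset S\cup\{y\},\qquad x(H\cup S)\prec x(H\cup S')\preceq x(H\cup S\cup\{y\}).
\end{equation}
Held constraints are active, so their guards match.
We use nothing else about the intervening structural draws.

If $y$ is a switch constraint, \eqref{eq:sandwich} shows that no reading changes, and the second iterate is at rest.
If $y$ belongs to counter $i$, it shows that the higher readings do not change.
Suppose the reading of counter $i$ is unchanged too.
The lower readings and $w$ have no new constraints, so they cannot increase lexicographically.
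By \eqref{eq:sandwich} they are unchanged, and the run is at rest.
If the reading of counter $i$ changes, the held switch constraint and all held constraints of lower counters cease to match and are dropped.
Then $w=0$, and the move is completed by drawing the new switch constraint and restoring $H$.
This proves (i).

A sound set that keeps its reading can lose only its stray.
During a tick the run passes through $w=0$, where $\sigma_l=3$ and a stray would be slack by \eqref{eq:thr}.
This proves (ii).

For (iii), at rest $P_i$ has the form \eqref{eq:P}.
Here $\sigma_i$ is the threshold of the stray if there is one, and $-3$ otherwise.
The value $P_i(u+1)=\beta$ violates at least one of $(\pm,u+1)$, and drawing such a constraint must change the reading.
Now let $j\notin\{u,u+1\}$.
If $y=(-,j)$, then $\sigma_i=3$ satisfies $E_i\cup\{y\}$, so there is no tick.
The threshold of $y$ exceeds that of any earlier stray, which becomes slack, and $E_i$ stays sound.
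The constraint $y=(+,j)$ can be violated only if there is a stray, and then no $\sigma_i$ satisfies both.
If there were no tick, the stray would be dropped, $\sigma_i$ would be $-3$, and $y$ would be slack.
This contradicts $y\in S'$.

It remains to examine $y=(\pm,u+1)$ in (iv).
If $S'$ contains just one of these two constraints, then it retains both $(\pm,u)$ when $u\ge1$, since $h_i$ cannot decrease.
So $E_i$ is sound with no stray.
If $S'$ contains both, then $h_i=u+1$.
When $u+1<m_i$, formula \eqref{eq:thr} at stage $u+1$ with $\beta=0$ turns $(-,u)$ and $(+,u)$ into $\sigma_i\ge-1/2$ and $\sigma_i\le1/2$.
These are compatible, so $b=0$.
The first is slack when $w=0$ and is dropped.
The second is then slack when $w=1$ and is dropped as well.
\end{proof}

\paragraph{Timing.}
Give each pair $(\pm,j)$ of counter $i$ an independent Poisson clock of rate $\omega_i$.
When a clock rings and the corresponding constraint with matching guard is violated, perform the move instantly.
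This realizes the idealized run.
Let $(\F_t)$ be its filtration, and let $\lambda_i=2m_i\omega_i$ be the total rate of counter $i$.

A counter \emph{fails} when it ticks while holding a stray, or when it reaches $h_i=m_i$.
It remains failed until a higher counter ticks.
It is \emph{exposed} if it is not failed and holds a stray.
By Lemma~\ref{lem:move}, a counter that is not failed is sound, and it can become exposed only when one of its own clocks rings.
No counter is exposed just after a tick.

An \emph{$i$-epoch} starts at time $0$ or at a tick of a counter above $i$, and ends at the next such tick.
Let $a$ be a stopping time at which an $i$-epoch starts.
A stopping time $\zeta$ between $a$ and the end of this epoch is \emph{$D$-short} if $\E[(\zeta-s)^+\mid\F_s]\le D$ for all stopping times $s\ge a$.
Define $\varphi_i(D)$ as the least number such that
\[
\E[\text{time in $[a,\zeta)$ during which counter $k$ is exposed}\mid\F_a]\le\lambda_kD^2\varphi_i(D)
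\]
for all such $a$, all $D$-short $\zeta$, and all $k>i$.
A clock of counter $k$ rings before $\zeta$ with probability at most $\lambda_kD$, and the expected time remaining after the first ring is at most $D$.
Hence $\varphi_i(D)\le1$.

\begin{lemma}\label{lem:rec}
Let $1\le i<I$, $m=m_i$, $\omega=\omega_i$ and $\psi=\varphi_{i-1}(1/\omega)$. For every integer $\rho\ge1$,
\[
\varphi_i(\rho/\omega)\le\frac{3\psi}{\rho}+3m\rho\Big(12\rho m^2\psi+2^{-\lfloor m/(4\rho)\rfloor}\Big)\varphi_{i-1}(\rho/\omega).
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be $D$-short with $D=\rho/\omega$.
The ticks of counter $i$ divide $[a,\zeta)$ into $(i-1)$-epochs, the last of which may be cut short.
Call a tick of counter $i$ \emph{clean} if the counter was neither failed nor exposed just before it.
By Lemma~\ref{lem:move}(iv), clean ticks occur at rate at most $2\omega$.
From any stopping time, the expected number still to come by time $\zeta$ is therefore at most $2\rho$.
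In particular, on average at most $3\rho$ of the $(i-1)$-epochs start before counter $i$ fails.

By Lemma~\ref{lem:move}(iii), each such epoch ends at the latest when one specified clock of rate $\omega$ rings.
Its end is thus $(1/\omega)$-short, and it contributes at most $\lambda_k\psi/\omega^2$ to the expected exposure of counter $k$.
This gives the first term.
The same estimate holds for $k=i$, so the probability that counter $i$ ticks while exposed in this epoch is at most
\begin{equation}\label{eq:collision}
\lambda_i\cdot\lambda_i\psi/\omega^2=4m^2\psi.
\end{equation}
Failure without such a tick needs at least $m$ clean ticks.
Markov's inequality, applied after every $4\rho$ of them, bounds the probability of this by $2^{-\lfloor m/(4\rho)\rfloor}$.
So the expression in parentheses bounds the probability of failure before $\zeta$.

Failure occurs at a tick, and therefore starts a new $(i-1)$-epoch.
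From then on the expected number of epochs is at most $1+\lambda_iD\le3m\rho$.
Each contributes at most $\lambda_kD^2\varphi_{i-1}(D)$, which gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $r_1$ be a sufficiently large integer constant, $r_{s+1}=\lfloor r_s^{1.04}\rfloor$, $M=36r_1^{40}$ and $I=M+2J$.
Counters $1,\dots,M$ have length $1$ and weight $M^{-1/2}$.
For $s=1,\dots,J$, counters $M+2s-1$ and $M+2s$ have length $r_s^2$ and weight $1/D_s$, where $D_s=r_1\cdots r_{s-1}$.
We claim that
\begin{equation}\label{eq:ind}
\varphi_{M+2s-2}(D_s)\le r_s^{-20}\qquad(1\le s\le J).
\end{equation}

For $s=1$, let $\zeta$ be $1$-short, and let $\tau$ be the first time in the epoch at which $M/2$ of the lowest $M$ counters are failed.
Their clocks have total rate $2\sqrt M$, and each ring makes at most one of them fail.
Thus $\tau<\zeta$ has probability at most $4/\sqrt M$.
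Since $\tau$ is the time of a tick, the expected exposure of counter $k$ after it is at most $\lambda_k$.
Before $\tau$, ticks occur at rate at least $\sqrt M/2$, so each ring of counter $k$ causes expected exposure at most $2/\sqrt M$.
Altogether $\varphi_M(1)\le6/\sqrt M=r_1^{-20}$.

Assume \eqref{eq:ind} for $s$, and write $i=M+2s-2$, $r=r_s$ and $D=D_s$.
If $m=r^2$, $\rho\in\{1,r\}$ and $\psi\le4r^{-20}$, the factor multiplying $\varphi_{i-1}(\rho/\omega)$ in Lemma~\ref{lem:rec} is at most
\[
144r^{-12}+3r^32^{-\lfloor r/4\rfloor}\le r^{-11}.
\]
The lemma therefore gives
\begin{equation}\label{eq:half}
\varphi_{i+1}(D)\le4r^{-20},\qquad\varphi_{i+1}(rD)\le2r^{-11}.
\end{equation}
If $s<J$, one more application yields
\[
\varphi_{i+2}(rD)\le12r^{-21}+2r^{-22}\le r_{s+1}^{-20}.
\]
This proves \eqref{eq:ind}.

Now let $r=r_J$.
By \eqref{eq:half} and the argument for \eqref{eq:collision}, the top counter fails in its first $r$ ticks with probability at most $16r^{-15}\le1/4$.
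If it does not fail, then $h_I\le r$ after these ticks.
They take at least $r$ iterations, so
\begin{equation}\label{eq:slow}
f^{LBD,k}\le r<r^2=f^*\qquad\text{for all }k\le r.
\end{equation}

We replace the priorities by multiplicities.
Put $\sqrt M D_J\omega_i$ copies of each counting constraint of counter $i$ in $Y$; this number is an integer.
Give each switch constraint $4r$ times as many copies as all counting constraints together.
Give each structural constraint $4r$ times as many copies as all nonstructural constraints together.
A uniformly random violated point is then of the kind prescribed by the priorities with probability at least $1-1/(4r)$.
Conditioned on this, it has the idealized distribution.
The first $r$ iterations of the two runs can thus be coupled to agree with probability at least $3/4$.
So \eqref{eq:slow} holds for the true run with probability at least $1/2$, and it implies $K(p)>r$ whenever $p<1/|Y|$.

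Since $\log r_s$ grows geometrically, $r_1\cdots r_J\le r^{O(1)}$ and $J=O(\log\log r)$.
There are at most $\prod_i(2m_i+1)^{11}\le r^{O(1)}$ possible lists of readings.
Hence $|Y|\le r^{C_1}$ for an absolute constant $C_1$.
Given small $p$, take the largest $J$ with $r_J^{C_1}<1/p$.
Then $r_J\ge p^{-1/(1.04C_1)}$, and the number of variables is $O(\log\log(1/p))$.
For larger $n$, add unused variables.
\end{proof}

\subsection{Upper bounds}

We now prove Theorem~\ref{thm:main}(b) and (c).
It is convenient to produce the violated points by rejection.
Let $z_1,z_2,\dots$ be independent with law $\mu$.
At time $t$, if $z_t$ is violated by the current iterate, it is \emph{accepted} and used as $\bar y^k$.
Otherwise nothing happens.
Let $S_t$ be the set held after time $t$, and put $x_t=x(S_t)$, $V_t=V(x_t)$ and $v_t=v(x_t)$.
Each held point carries its time of arrival.
In this subsection $\F_t$ is the history up to time $t$, and all stopping times are finite.

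The first lemma is a weighted form of the sampling argument of Clarkson and Shor~\cite{cs}.
It counts distinct solutions, so it needs no nondegeneracy assumption.
Write $z_J=\{z_j:j\in J\}$.

\begin{lemma}\label{lem:count}
Fix a finite $O\subset Y$, a finite set $W$ of times, and numbers $q>0$, $D\ge1$ and $\theta_j\in[0,1]$ with $q\sum_{j\in W}\theta_j\le1/2$.
Consider the points $x=x(O\cup z_J)$ with $J\subset W$, $\prod_{j\in J}\theta_j\ge1/D$ and $v(x)\le q$.
The expected number of distinct such points is at most $2D$.
\end{lemma}

\begin{proof}
Let $G\subset W$ contain each $j$ independently with probability $\theta_j$.
Let $Z(G)$ be the set of points $x=x(O\cup z_J)$ with $J\subset G$ and $v(x)\le q$.
Given the samples, each point to be counted lies in $Z(G)$ with probability at least $1/D$.
It suffices to show $\E|Z(G)|\le2$.

A point of $Z(G)$ that satisfies all of $z_G$ equals $x(O\cup z_G)$.
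A point of $Z(G)$ that violates $z_j$ belongs to $Z(G\setminus\{j\})$.
This set is independent of $z_j$ and of the event $j\in G$.
Therefore
\[
\E|Z(G)|\le1+\sum_{j\in W}\theta_jq\,\E|Z(G\setminus\{j\})|\le1+\tfrac12\E|Z(G)|.\qedhere
\]
\end{proof}

The counterexample holds constraints whose ages lie on many widely separated scales.
The next proof uses the fact that $n$ constraints can occupy only $O(n)$ such scales.

\begin{lemma}\label{lem:exchange}
There is $A=2^{2^{O(n)}}$ such that, for every stopping time $a$ and integer $t\ge1$, the exchange procedure satisfies
$\E[\min_{a\le s\le a+t}v_s\mid\F_a]\le A/t$.
\end{lemma}

\begin{proof}
Condition on $\F_a$ throughout.
Fix $q\in(0,1]$ and an integer $u\ge8$.
Put $u_i=u^{4^i}$ and $\ell_i=\lceil1/q\rceil u_i$ for $0\le i\le11n$.
Divide the $\ell_{11n}$ times following $a$ into consecutive \emph{$i$-blocks} of length $\ell_i$.
We first show that the expected fraction of these times $t$ with $q/2<v_t\le q$ is at most
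\begin{equation}\label{eq:fraction}
2^{n+3}u^{-1/2}.
\end{equation}

Among such times, those at which the iterate has not changed since the start of the $0$-block number at most $2/q$ per $0$-block on average.
They contribute a fraction at most $2/u$.
For any other such $t$, let $W_0\subset\dots\subset W_{11n}$ be the blocks containing it, and let $W_{-1}=\emptyset$.
Let $n_l$ be the number of points of $S_t$ that arrived in $W_l\setminus W_{l-1}$.
Since
\[
\sum_{i=0}^{11n-1}\ \sum_{l\le i+1}n_l4^{l-i-1}\le\frac{4n}3<\frac{11n}8,
\]
one of the inner sums is at most $1/8$. For that $i$,
\begin{equation}\label{eq:gap}
n_{i+1}=0,\qquad\prod_{l\le i}u_l^{-2n_l}\ge1/u_i.
\end{equation}

For a finite $O\subset Y$ and an $i$-block $W$, define a set $Z(O,W)$ as follows.
For each chain of blocks $W_0\subset\dots\subset W_i=W$, take the points counted in Lemma~\ref{lem:count} with $D=u_i$ and with $\theta_j=u_l^{-2}$ on $W_l\setminus W_{l-1}$.
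Let $Z(O,W)$ be the union over the $u_i/u$ chains.
The lemma applies because $q\sum\theta_j\le\sum_l2/u_l\le1/2$, and it gives $\E|Z(O,W)|\le u_i^2$.
By \eqref{eq:gap}, we have $x_t\in Z(O,W_i)$ for one of the at most $2^n$ subsets $O$ of the set held at the start of $W_{i+1}$.

Fix an $(i+1)$-block, condition on the history at its start, and fix such an $O$.
For each of its $u_i^3$ blocks $W$ of level $i$, the set $Z(O,W)$ is independent of the history at the start of $W$.
The measure $\nu(\cdot)=\E|Z(O,W)\cap\cdot\,|$ is the same for all of them and has mass at most $u_i^2$.
Let $x_W$ be the iterate at the start of $W$.
Call $W$ \emph{hit} if some $t\in W$ has $x_W\prec x_t$ and $x_t\in Z(O,W)$.
With intervals taken in the order $\prec$, put
\[
\eta=u_i^{-1/2},\qquad N_W=\{x\succ x_W:\nu((x_W,x])\le\eta\}.
\]
Any two points of $N_W$ are comparable, so Fubini's theorem gives $\nu(N_W)^2\le2\eta\,\nu(N_W)$.
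Thus $Z(O,W)$ meets $N_W$ with probability at most $2\eta$.
In a hit block where it does not, the iterates cross an interval of $\nu$-measure more than $\eta$.
The iterates increase, so this happens in at most $u_i^2/\eta$ blocks.
The expected fraction of hit blocks is therefore at most $2\eta+1/(\eta u_i)=3u_i^{-1/2}$.
Summing over $O$ and $i$ and adding $2/u$ proves \eqref{eq:fraction}.

Now let $\delta=4^{-11n}/2$ and $A_0=(2^{n+7}/\delta)^{1/\delta}$.
Let $p\in(0,1)$ and $T=\lceil A_0/p\rceil$.
For $q>p$, choose $u=\lfloor(qT/2)^{2\delta}\rfloor$.
Then $u\ge8$, $\ell_{11n}\le T$ and $u^{-1/2}\le2(qT)^{-\delta}$.
Cover the next $T$ times by intervals of length $\ell_{11n}$, of total length at most $2T$.
By \eqref{eq:fraction}, the expected fraction of these $T$ times with $q/2<v_t\le q$ is at most $2^{n+5}(qT)^{-\delta}$.
Summing over $q=2^{-j}>p$, the expected fraction with $v_t>p$ is at most
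\[
2^{n+6}\delta^{-1}(pT)^{-\delta}\le1/2.
\]
So each successive group of $T$ times contains one with violation at most $p$, with conditional probability at least $1/2$.
It follows that
\[
\Pr\Big[\min_{a\le s\le a+t}v_s>p\Big]\le2^{1-pt/(2A_0)}.
\]
Integration over $p$ gives the lemma with $A=6A_0$.
\end{proof}

For the retaining procedure we use a different estimate.
It combines the union bound over bases from scenario optimization~\cite{cc} with a bound on overlaps of the kind used in smoothed online learning~\cite{brs}.

\begin{lemma}\label{lem:retain}
For every stopping time $a$ and integer $t\ge1$, the retaining procedure satisfies
\[
\E\Big[\sum_{s=a}^{a+t-1}\mu(V_s\cap V_{a+t})\ \Big|\ \F_a\Big]\le n+n\ln(t+1).
\]
\end{lemma}

\begin{proof}
Condition on $\F_a$ and renumber so that $a=0$.
For $J\subset\{1,\dots,t\}$ with $|J|\le n$, put $V^J=V(x(S_0\cup z_J))$ and
\[
M_J=\prod_{j\le t,\ j\notin J}\mathbf 1\{z_j\notin V_{j-1}\cap V^J\}\,e^{\mu(V_{j-1}\cap V^J)}.
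\]
Given $z_J$ and the earlier samples, each factor has mean at most $1$, because $(1-r)e^r\le1$.
Hence $\E M_J\le1$.
Some such $J$ has $x(S_0\cup z_J)=x_t$.
For this $J$ all indicators equal $1$, since $x_t$ satisfies every accepted sample.
The sum in the lemma is therefore at most $n+\ln\sum_JM_J$.
There are at most $(t+1)^n$ sets $J$, and Jensen's inequality completes the proof.
\end{proof}

The final step rests on \eqref{eq:meet}, the observation behind Clarkson's algorithm~\cite{clarkson}.
Its use to fix one member of a basis comes from the analysis of the case $n=2$ in~\cite{gstvw,milatz17}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $T=2^L$ with an integer $L\ge1$, and choose a basis $B_s$ of each $S_s$.
Let $A$ be as in Lemma~\ref{lem:exchange} for the exchange procedure, and let $A=2n^2L$ for the retaining procedure.
For each stopping time $a$ and each $1\le t\le T/2$, we construct a set $U\subset Y$, determined at time $a+t$, with two properties.
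\begin{enumerate}
\item If $z_s$ is accepted and $s>a+t$, then $B_s$ contains a point of $U$ that arrived after $a$.
\item Given $\F_a$, the expected number of points of $U$ accepted during $(a+t,a+2t]$ is at most $A$.
\end{enumerate}

For the exchange procedure, take $U=V_{s_0}$, where $s_0\in[a,a+t]$ minimizes $v_{s_0}$.
By \eqref{eq:meet}, $B_s$ meets $U$.
No point of $U$ was held at time $s_0$, which gives the first property.
The second is Lemma~\ref{lem:exchange}.

For the retaining procedure, let $U$ consist of the points lying in at least $t/n$ of the sets $V_a,\dots,V_{a+t-1}$.
The basis $B_s$ meets each of these sets, so it meets $U$, and no point of $U$ was held at time $a$.
The probability of accepting a point of $U$ at a time $s\in(a+t,a+2t]$ is
\[
\E\,\mu(U\cap V_{s-1})\le\frac nt\,\E\sum_{j=a}^{s-2}\mu(V_j\cap V_{s-1})\le\frac{n^2(1+\ln T)}t\le\frac At,
\]
by Lemma~\ref{lem:retain}. This gives the second property.

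The \emph{rank after $a$} of an acceptance at time $s>a$ is the number of points of $B_s$ that arrived after $a$.
Let $Q_j$ be the least constant that bounds, for every stopping time $a$, the conditional expected number of acceptances in $(a,a+T]$ of rank at most $j$ after $a$.
An accepted $z_s$ belongs to $B_s$, so $Q_0=0$.

Split $(a,a+T]$ into the time $a+1$ and the $L$ intervals $(a+t,a+2t]$ with $t=1,2,4,\dots,T/2$.
In one such interval, mark the time $a+t$ and each time at which a point of $U$ is accepted.
Consider any other acceptance in the interval, of rank at most $j$ after $a$.
By the first property, it has rank at most $j-1$ after the last marked time.
The second property now gives
\[
Q_j\le1+L\big(A+(1+A)Q_{j-1}\big),
\]
and hence $Q_n\le(3AL)^n$.
Every rank is at most $n$, so this bounds the expected number of iterations in any $T$ consecutive times.

Suppose $pT\ge2(3AL)^n$.
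The expected number of iterations equals the expected sum of the violations $v_{s-1}$.
So the violation exceeds $p$ throughout a group of $T$ times with conditional probability at most $1/2$.
On average at most two groups are started before it falls to $p$, and therefore
\[
\E K(p)\le2(3AL)^n.
\]
The inequality $2^{L/2}\ge2(3AL)^n$ holds for all $L\ge L_0$, where $L_0=2^{O(n)}$ for the exchange procedure and $L_0=O(n^2)$ for the retaining procedure.
Taking $L=\max\{L_0,\lceil2\log(1/p)\rceil\}$ proves (b) and (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:re}]
Write the linear program as $\min\{b^\top\lambda:G^\top\lambda=-e,\ \lambda\ge0\}$, with $G$ of full column rank.
Associate with it the problem $\min\{e^\top x:Gx\le b\}$.
Restrict $x$ to a box with all vertices of the arrangement in its interior.
For a nondegenerate feasible basis $B$, the point $x(B)$ solves $G_Bx=b_B$, and the reduced costs are $b-Gx(B)$.
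After a pivot, the leaving variable has strictly positive reduced cost.
Random-Edge is therefore the exchange procedure with uniform $\mu$.
Theorem~\ref{thm:main}(b) with $p=1/(2N)$ gives
\[
\mathrm{RE}(n,N)\le2^{2^{O(n)}}\log^n(2N),
\]
which proves the first assertion.

For the second, let $Gx\le b$ be the counterexample for $p=1/N$, without unused variables.
Let $e=(1,\eta,\eta^2,\dots)$ with $\eta>0$ small.
The basic variables of any basis are nonzero polynomials in $\eta$.
For small $\eta$ they do not vanish, and they are all positive exactly when the vertex of the basis is the lexicographic minimum subject to its constraints.
The program is thus nondegenerate, and its pivots from $Y^0$ are the iterations in Theorem~\ref{thm:main}(a).

Finally, there is a direction $\xi$ with $G\xi<0$: increase every variable, the $h_i$ and $d_i$ much faster than the rest, and the companions much faster still.
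Every feasible $\lambda$ satisfies $(-G\xi)^\top\lambda=e^\top\xi$, so the feasible set is bounded.
\end{proof}

\section{Remarks}

Under standard assumptions, small violation measure gives an accurate lower bound.
Suppose that each $g(x,\cdot)$ is $\ell$-Lipschitz, and that open balls of radius $\rho\le1$ centered in $Y$ have measure at least $\kappa\rho^s$.
For $\epsilon\le\ell$, the inequality $v(x)<\kappa(\epsilon/\ell)^s$ then implies $g^*(x)<\epsilon$.
If the convex problem also has a point $\hat x\in X$ with $g^*(\hat x)<0$, interpolation with $\hat x$ gives $f^*-f^{LBD,k}=O(\epsilon)$ at such an iterate.
For a fixed problem of this kind, the bounds in (b) and (c) thus hold with $O(\log(1/\epsilon))$ in place of $\log(1/p)$.
They count iterations and do not include the cost of sampling a violated point.

Convergence alone does not need convexity.
Suppose $\mu$ has full support, the compactness and continuity assumptions hold, and all points are retained.
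An infeasible limit point would give sets $O\subset X$ and $O'\subset Y$, from countable bases of open sets, with $g>0$ on $O\times O'$ and with $O$ visited infinitely often.
At each visit a point of $O'$ is added with probability at least $\mu(O')$, which prevents any further visit.
So the conclusion of \cite[Lemma~2.2]{mitsos} holds almost surely for random violated points.
Arguments of this type are known for stochastic outer approximations~\cite{vz}.

The constants in the counterexample are very large, and it relies on repeated constraints.
It rules out a general guarantee for the exchange procedure like the one in (c), but does not predict behavior at practical sizes.
We have located the threshold only up to a constant factor.
We also do not know whether doubly exponential growth in $n$ can occur with $p$ fixed.

\end{document}
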